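# Kernel-Based Optimism for Average Reward Reinforcement Learning: Regret Lower Bounds for Every Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

KUCB-RL (Vakili and Olkhovskaya, 2024) learns an average reward MDP by optimistic kernel ridge regression over a finite window. Its regret is $\tilde O(d^{1/2}T^{3/4})$ for $d$-dimensional linear kernels and $\tilde O(T^{\frac{3p+5}{4p+4}})$ under $p$-polynomial eigendecay. We ask how much a sharper analysis or better parameters could gain. For each large $d$ and each $T\ge d^2$, we construct one MDP, with eleven states and bias span one, on which every choice of window, regularization and confidence width has regret $\Omega(d^{1/2}T^{3/4})$. Under polynomial eigendecay, we show that the exponent $\frac{3p+5}{4p+4}$ is exact for the prescribed confidence width, and that no tuning achieves an exponent below $\frac{3p+1}{4p}$.

## 1 Introduction

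A simple approach to average reward reinforcement learning (RL) is to cut time into windows of length $w$ and to plan optimistically in each. Wei et al. (2021) used this approach for linear models. Vakili and Olkhovskaya (2024), henceforth VO, extended it to kernels with the algorithm KUCB-RL. They balance a truncation error $T/w$ against an estimation error that grows linearly in $w$, and they leave open whether the resulting rates can be improved.

There is a good reason to expect an improvement. The analysis treats the regression noise as having size $w$, although the optimal $w$-step value function has bounded span whenever the optimal bias does. The other source of the factor $w$ is ridge shrinkage, which a small regularization parameter suppresses. A long window, weak regularization and a modest bonus might therefore be expected to give regret of order $\sqrt T$ in fixed dimension.

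We show that no such tuning exists. The algorithm regresses its own value estimates, and these can have span of order $w$ at states that it never visits again. A small amount of old data then hides a good action for the rest of the run.

### 1.1 Contributions

Theorem 1 gives conditions that the three parameters of KUCB-RL must meet to achieve low regret on one explicit MDP. It shows that both terms of the confidence width of VO are needed for low regret, whether or not one asks for valid confidence intervals. Theorems 2 and 3 turn these conditions into the bounds of Table 1. In each case the MDP is fixed before the tuning, so the parameters may be chosen with full knowledge of the MDP.

**Table 1.** Worst-case regret of KUCB-RL, up to logarithmic factors.

| Kernel class | Tunings | Upper bound (VO) | Lower bound (this work) |
|---|---|---|---|
| Linear | All | $d^{1/2}T^{3/4}$ | $d^{1/2}T^{3/4}$ |
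| Exponential eigendecay | All | $T^{3/4}$ | $T^{3/4}$ |
| Polynomial eigendecay | Prescribed width or larger | $T^{\frac{3p+5}{4p+4}}$ | $T^{\frac{3p+5}{4p+4}}$ |
| Polynomial eigendecay | All | $T^{\frac{3p+5}{4p+4}}$ | $T^{\frac{3p+1}{4p}}$ |

### 1.2 Related Work

For linear models of bounded span, the known lower bound is $\Omega(d\sqrt T)$ (Wu et al., 2022; Chae et al., 2024). Hong et al. (2025) attain $\tilde O(\sqrt{d^3T})$ with a different algorithm, which centers and clips its value estimates using a known span. Lower bounds that apply to all algorithms therefore cannot explain a $T^{3/4}$ rate. For Matérn kernels, such bounds are known for bandits (Scarlett et al., 2017) and episodic MDPs (Hu and Simchi-Levi, 2026a). We know of no earlier result that excludes $\sqrt T$ regret for a well-tuned KUCB-RL.

The closest algorithm-specific result is that of Wang and Zhang (2023), who quantify the cost of over-exploration for GP-UCB under a confidence assumption. One part of our construction, the state $\mathsf E$, is an elementary form of their argument. Ben Yahmed et al. (2026) show that too small a radius can lock LinUCB onto suboptimal actions. Zhang et al. (2026) give gap-dependent lower bounds for optimistic least-squares methods in episodic MDPs.

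We also use three known ideas. Adaptive sampling biases sample means downwards (Nie et al., 2018). Such biases can add up over $d$ coordinates to $\sqrt d$ standard deviations (Hamidi and Bayati, 2020; Lattimore, 2023; see also Hu and Simchi-Levi, 2026b). Least-squares extrapolation can make value iteration diverge (Tsitsiklis and Van Roy, 1996). Our construction makes KUCB-RL generate the biased data through its own choices, and then magnifies the bias by the planning horizon, although the true bias span is one.

## 2 Problem Formulation

### 2.1 Infinite Horizon Average Reward MDP

An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, a known reward $r:\mathcal Z\to[0,1]$ on $\mathcal Z=\mathcal S\times\mathcal A$, and an unknown transition law $P$. The Bellman optimality equation is
$$J^\star+v^\star(s)=\max_a\{r(s,a)+[Pv^\star](s,a)\}. \tag{1}$$
The regret over $T$ steps is $\mathcal R(T)=\sum_{t=1}^T(J^\star-r(s_t,a_t))$.

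### 2.2 Kernel-Based Modelling

We call an MDP with a kernel $k$ on $\mathcal Z$ *admissible* if:

- it has eleven states;
- equation (1) has a solution with $\max v^\star-\min v^\star\le1$;
- $\|P(s'|\cdot)\|_{\mathcal H_k}\le1$ for every $s'$.

The last two properties give Assumptions 1 and 2 of VO. Their Assumptions 3 and 4 concern a second kernel on $\mathcal S$, and hold for $k'(s,s')=\mathbf 1\{s=s'\}$. In particular, every $v:\mathcal S\to[0,w]$ has $\|v\|_{\mathcal H_{k'}}\le\sqrt{11}\,w$, which gives optimistic closure for all value functions the algorithm can form.

### 2.3 Eigendecay and Information Gain

Eigenvalues $\lambda_j$ are taken under the uniform distribution on $\mathcal Z$. The kernel has $p$-polynomial eigendecay if $\lambda_j\le Cj^{-p}$. The maximum information gain $\gamma(t;\rho)$ is the largest value of $\frac12\log\det(I+K/\rho)$ over kernel matrices $K$ of $t$ points, with repetitions allowed.

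## 3 KUCB-RL Algorithm and the Hard Instance

### 3.1 The Algorithm

Write $k(z,z')=\phi(z)^\top\phi(z')$. A *tuning* is a triple $(w,\rho,\beta)\in\mathbb N\times(0,\infty)\times[0,\infty)$. A window consists of the steps $t_0+1,\dots,t_0+w$, where $w$ divides $t_0$. During this window, the transitions $(z_i,s_{i+1})_{i\le t_0}$ are called *recorded*.

Let $\Lambda=\rho I+\sum_{i\le t_0}\phi(z_i)\phi(z_i)^\top$ and $v_0=0$. For $h=1,\dots,w$, the algorithm computes
$$\hat f_h(u)=u^\top\Lambda^{-1}\sum_{i\le t_0}\phi(z_i)v_{h-1}(s_{i+1}),\qquad \sigma(u)=\sqrt{\rho\,u^\top\Lambda^{-1}u},$$
$$Q_h(z)=r(z)+\hat f_h(\phi(z))+\beta\sigma(\phi(z)),\qquad v_h(s)=\max_a\Pi_{[0,w]}Q_h(s,a),$$
where $\Pi_{[0,w]}$ is the projection onto $[0,w]$. With $h$ steps left in the window, counting the current one, it plays a maximizer of $\Pi_{[0,w]}Q_h(s_t,\cdot)$.

VO do not specify how ties are broken, and a rule is needed because all actions tie when $\beta$ is huge. We prefer the larger unprojected *score* $Q_h$, and then the lower index.

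Multiplying $k$ by $\alpha$ and replacing $(\rho,\beta)$ by $(\alpha\rho,\beta/\sqrt\alpha)$ leaves the algorithm unchanged. Statements about all tunings therefore do not depend on the scale of $k$.

VO prescribe a width $\beta$ of order $w+w\sqrt{(\gamma(T;\rho)+\log(T/\delta))/\rho}$. Their Theorem 3 gives, with probability at least $1-\delta$,
$$\mathcal R(T)=O\Big(\frac Tw+\beta\sqrt{\rho T\gamma(T;\rho)+\rho^2w^2\gamma(T;\rho)\gamma(T/w;\rho)}\Big). \tag{2}$$

### 3.2 The Instance

Let $m_0$ be a sufficiently large absolute constant and $\Delta_0$ a sufficiently small one. The instance $\mathcal M$ depends on $T$, an even integer $m$, a gap $\Delta$ and lengths $\ell_1,\dots,\ell_M$, where
$$m\ge m_0,\qquad \frac{40m}T\le\Delta\le\Delta_0,\qquad 4=\ell_1=\dots=\ell_{128}\ge\dots\ge\ell_M>0. \tag{3}$$

Let $g$ and all the vectors $e_\bullet$ below be orthonormal. Let $\chi_j=1$ for $j\le m/2$ and $\chi_j=-1$ otherwise. Define
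$$P_{\mathsf G}=\Big(1-\frac{4m+1}T\Big)\delta_{\mathsf G}+\frac{4m}T\delta_{\mathsf L}+\frac1T\delta_{\mathsf F},\qquad P_{\mathsf F}=\frac58P_{\mathsf G}+\frac18(\delta_{\mathsf B_1}+\delta_{\mathsf B_2}+\delta_{\mathsf Y}),$$
$$u_1=0,\qquad u_2=8\Delta\Big(\frac{e_*}{\sqrt m}-g\Big),\qquad u_3=\frac{2000\Delta}m\sum_{j=1}^m\chi_j\,6e_{\mathsf L,j}.$$

The initial state is $\mathsf O$. At each state the actions are indexed in the order of Table 2, and the last one is repeated to obtain a common action set.

**Table 2.** The instance $\mathcal M$.

| State | Action | Feature | Reward | Next state |
|---|---|---|---|---|
| $\mathsf O$ | single | $e_{\mathsf O}$ | $1/2$ | uniform on $\mathsf C,\mathsf E,\mathsf G$ |
| $\mathsf C$ | $j=1,\dots,m$ | $e_{\mathsf C,j}$ | $1/4$ | $\mathsf C$ |
| $\mathsf C$ | exit | $e_{\mathsf C,0}$ | $0$ | $\mathsf E$ |
| $\mathsf E$ | $j=1,\dots,M$ | $e_{\mathsf E,0}+\ell_je_{\mathsf E,j}$ | $1/2-\Delta$ | $\mathsf E$ |
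| $\mathsf E$ | best | $e_{\mathsf E,0}$ | $1/2$ | $\mathsf E$ |
| $\mathsf G$ | single | $g$ | $1/2$ | $P_{\mathsf G}$ |
| $\mathsf L$ | $j=1,\dots,m$ | $g+6e_{\mathsf L,j}$ | $1/4$ | uniform on $\mathsf G,\mathsf X$ |
| $\mathsf X$ | $j=1,\dots,2m$ | $g+3e_{\mathsf X,j}$ | $1$ | $\mathsf G$ |
| $\mathsf F$ | single | $g+e_{\mathsf F}$ | $1/2$ | $P_{\mathsf F}$ |
| $\mathsf Y$ | exit | $g+3e_{\mathsf Y}$ | $1$ | $\mathsf B_3$ |
| $\mathsf X,\mathsf Y$ | phantom | $g+2e_{\mathsf F}$ | $1$ | $2P_{\mathsf F}-P_{\mathsf G}$ |
| $\mathsf B_i$, $i\le3$ | stay | $g+e_{\mathsf B_i}$ | $1/2-\Delta$ | $\mathsf B_i$ |
| $\mathsf B_i$, $i\le3$ | leave | $g+u_i$ | $1/4$ | $P_{\mathsf G}$ |

Note that $2P_{\mathsf F}-P_{\mathsf G}=\frac14(P_{\mathsf G}+\delta_{\mathsf B_1}+\delta_{\mathsf B_2}+\delta_{\mathsf Y})$ is a probability distribution.

**Lemma 1.** The features have dimension $4m+M+10$ and norm at most $7$. With the kernel $6m\,\phi(z)^\top\phi(z')$, the instance is admissible and $J^\star=1/2$.

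*Proof.* Substitution shows that (1) holds with $J^\star=\frac12$ and with $v^\star$ equal to $0$ on $\mathsf E,\mathsf G,\mathsf L,\mathsf F$, to $\frac12$ on $\mathsf X,\mathsf Y$, to $-\frac14$ on each $\mathsf B_i$, to $-\frac12$ on $\mathsf C$, and to $-\frac16$ on $\mathsf O$.

Define a linear map $\mu$ from features to signed measures by $\mu(g)=P_{\mathsf G}$, $\mu(e_*)=\sqrt m\,P_{\mathsf G}$, and $\mu(e_{\mathsf E,j})=0$ for $j\ge1$. On each remaining basis vector, define $\mu$ by requiring $\mu(\phi(z))=P(\cdot|z)$ in the first row where that vector appears. Then $\mu(u_i)=0$ for all $i$, and $\mu(\phi(z))=P(\cdot|z)$ in every row.

The $4m+9$ basis vectors other than $e_*$ and $e_{\mathsf E,1},\dots,e_{\mathsf E,M}$ satisfy $|\mu(e)(s')|\le1$. Hence $P(s'|\cdot)$ has a coefficient vector of squared norm at most $5m+9\le6m$. ∎

## 4 Regret Lower Bounds for KUCB-RL

### 4.1 Necessary Conditions on the Tuning

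**Theorem 1.** Run KUCB-RL on $\mathcal M$ with the kernel $\phi(z)^\top\phi(z')$. Then $\mathcal R(T)\ge\Delta T/200$ with probability at least $1/4000$, unless all of the following hold:

- **(C1)** $w\le\Delta T/(40m)$;
- **(C2)** $\beta\,\omega<4\Delta$, where $\omega=\max_{J\le M}\min\{\ell_J,\sqrt{\rho J/T}\}$;
- **(C3)** $w>1/(40\Delta)$;
- **(C4)** $\beta>\sqrt m/(40\Delta)$;
- **(C5)** $\beta>\sqrt{m/\rho}\,/(20000\Delta)$.

Conditions (C4) and (C5) correspond to the ridge bias term and the noise term of the prescribed width, with $w$ replaced by $1/\Delta$. The factor $\sqrt m$ in (C4) reflects the scaling in Lemma 1.

The states $\mathsf C$ and $\mathsf E$ enforce (C1) and (C2) by penalizing rare updates and large bonuses. The states $\mathsf B_i$ are traps in which staying loses $\Delta$ per step. With $h$ steps left, leaving gains about $\Delta h$ and costs $1/4$. The first trap therefore catches short windows. In the second, ridge shrinkage cancels the gain.

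The third trap is the main step. At the lottery state $\mathsf L$, the learner tries every action and then replays those that led to $\mathsf X$, which biases the regression in the direction $u_3$. Later, a single transition $\mathsf F\to\mathsf Y$ makes the unplayed phantom action appear to earn reward $1$ forever. The estimated gap between $\mathsf X$ and $\mathsf G$ becomes proportional to $h$, and so does the bias. It then cancels the gain from leaving at every horizon at once. The proof is in Section 6.

### 4.2 Regret Analysis of KUCB-RL

**Theorem 2 (Linear kernels).** There are absolute constants $c>0$ and $d_0$ with the following property. For all $d\ge d_0$ and $T\ge d^2$, there is an admissible MDP, with a linear kernel of dimension at most $d$ and $k(z,z)=O(d)$, on which every tuning satisfies
$$\Pr\big[\mathcal R(T)\ge c\,d^{1/2}T^{3/4}\big]\ge1/4000 .$$

Up to rescaling, this is the usual normalization of linear MDPs, with bounded features and parameters of norm $O(\sqrt d)$. Taking $\rho\asymp d$ and $w=\lceil T^{1/4}d^{-1/2}\rceil$ in (2) matches the bound up to logarithms.

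For $d=d_0$, the kernel has bounded rank and a bounded diagonal, so $\lambda_j\le Ce^{-j}$ with an absolute constant $C$. This gives the second row of Table 1.

**Theorem 3 (Polynomial eigendecay).** Fix $p>1$ and $c_*>0$. There is $c>0$ such that, for all large $T$, each statement below holds on some admissible MDP. Its kernel is bounded, has $p$-polynomial eigendecay, and satisfies $\gamma(t;\rho)=\tilde O((t/\rho)^{1/p})$ for $t\ge\rho$, with constants depending only on $p$.

(a) Every tuning has $\mathcal R(T)\ge c\,T^{\frac{3p+1}{4p}}$ with probability at least $1/4000$.

(b) Every tuning with $\beta\ge c_*w\big(1+\sqrt{\gamma(T;\rho)/\rho}\big)$ has $\mathcal R(T)\ge c\,T^{\frac{3p+5}{4p+4}}$ with probability at least $1/4000$.

Part (b) matches (2) at $w\asymp T^{\frac{p-1}{4p+4}}$ and $\rho=T^{\frac1{p+1}}$. By part (a), abandoning the prescribed width can lower the exponent by at most $\frac{p-1}{4p(p+1)}<0.043$. Both theorems are proved in Section 7.

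## 5 Discussion and Limitations

For linear kernels and for exponential eigendecay, the rates of VO are the exact worst-case rates of optimally tuned KUCB-RL, up to logarithms. Improving them requires a change to the algorithm. In fixed dimension, the algorithm of Hong et al. (2025) has regret $\tilde O(\sqrt T)$ on our instances once the known reward is appended as a feature.

Our results have three limitations.

1. Under polynomial eigendecay and unrestricted tuning, we only locate the exponent in $[\frac{3p+1}{4p},\frac{3p+5}{4p+4}]$.
2. The bounds are worst-case over each kernel class, and the instances depend on $T$. They do not determine the rate for a particular Matérn or squared exponential kernel.
3. The proof uses the tie-breaking rule of Section 3.1 and, as in VO, parameters that stay fixed during the run.

## 6 Proof of Theorem 1

We consider the first of (C1)–(C5) that fails. Numerical inequalities use (3), with $m_0$ large and $\Delta_0$ small. We also use that $\hat f_h$ is linear, and that $\sigma$ is a norm with $\sigma(u)\le\|u\|$.

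### 6.1 Ridge Regression with a Shared Coordinate

**Lemma 2.** Let $e$ be a unit vector, let $b_0=0$, and let $b_1,b_2,\dots$ be nonzero vectors orthogonal to $e$ and to each other. Suppose that each recorded feature either equals some $e+b_i$ or is orthogonal to all these vectors. Let $n_i$ be the number of recorded features equal to $e+b_i$, and let $\bar y_i$ be the mean of their targets $v_{h-1}(s')$, taken as $0$ if $n_i=0$. Put
$$\kappa_i=\frac{n_i\|b_i\|^2}{\rho+n_i\|b_i\|^2},\qquad W=\rho+\sum_{i\ge0}n_i(1-\kappa_i),$$
$$\theta_h=\frac1W\sum_{i\ge0}n_i(1-\kappa_i)\bar y_i,\qquad \sigma_0^2=\frac\rho W .$$
Then, for $u=c_0e+\sum_{i\ge1}c_ib_i$,
$$\hat f_h(u)=c_0\theta_h+\sum_{i\ge1}c_i\kappa_i(\bar y_i-\theta_h),$$
$$\sigma(u)^2=\sum_{i\ge1}c_i^2\|b_i\|^2(1-\kappa_i)+\sigma_0^2\Big(c_0-\sum_{i\ge1}c_i\kappa_i\Big)^2 .$$

*Proof.* For any fixed features and targets, $\hat f_h(u)$ and $\sigma(u)^2$ are the posterior mean and variance of $u^\top x$ under the prior $x\sim N(0,I)$ and Gaussian noise of variance $\rho$.

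Given $e^\top x$ and the data, the variables $b_i^\top x$ are independent, with means $\kappa_i(\bar y_i-e^\top x)$ and variances $\|b_i\|^2(1-\kappa_i)$. After integrating them out, each $\bar y_i$ with $n_i>0$ is an observation of $e^\top x$ with variance $\|b_i\|^2+\rho/n_i=\rho/(n_i(1-\kappa_i))$. The posterior of $e^\top x$ is therefore $N(\theta_h,\sigma_0^2)$. The laws of total expectation and total variance give the formulas. ∎

### 6.2 Conditions (C1) and (C2)

**Suppose (C1) fails.** With probability $1/3$, $s_2=\mathsf C$. An unrecorded numbered action there scores $1/4+\beta$, whereas exit scores $\beta$. Unrecorded numbered actions tie, so at most one of them is played in each window.

The learner thus plays numbered actions at steps $2,\dots,\min\{T,mw\}$. No later reward exceeds $1/2$, so $\mathcal R(T)\ge\frac14(\Delta T/40-1)\ge\Delta T/200$.

**Suppose (C1) holds and (C2) fails.** With probability $1/3$, $s_2=\mathsf E$. Apply Lemma 2 with $e=e_{\mathsf E,0}$. All targets equal $v_{h-1}(\mathsf E)\ge\theta_h$, so every numbered action has a prediction at least as large as that of the best action.

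For each $J$, some action $j\le J$ has $n_j\le T/J$. Its variance is at least
$$(\ell_j^{-2}+n_j/\rho)^{-1}\ge\tfrac12\min\{\ell_J^2,\rho J/T\}.$$
Hence some numbered action always has $\sigma\ge\omega/\sqrt2$. Taking $J=128$ in the definition of $\omega$ gives
$$\min\{1,\sqrt{8\rho/T}\}\le\omega/4. \tag{4}$$

Once $T/8$ plays of the best action are recorded, its uncertainty $\sigma_0$ is at most $\omega/4$. Since $\beta\omega(1/\sqrt2-1/4)>\Delta$, it is never played again. It is thus played at most $T/8+w\le T/4$ times, and $\mathcal R(T)\ge\Delta T/2$.

### 6.3 Reaching the Traps

From now on (C1) and (C2) hold. By (4),
$$\beta\min\{1,\sqrt{8\rho/T}\}\le\Delta. \tag{5}$$

Condition on $s_2=\mathsf G$, and generate the transitions from $\mathsf G$ by i.i.d. draws from $P_{\mathsf G}$. Let $\tau$ be the index of the first draw equal to $\mathsf F$, and let $N$ be the number of earlier draws equal to $\mathsf L$. Define
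$$\mathcal E=\{0.28T\le\tau\le0.29T,\ \ 1.1m\le N\le1.2m\}.$$
The probability of the first condition tends to $e^{-0.28}-e^{-0.29}>0.0075$ as $T\to\infty$. Given such a $\tau$, the count $N$ is binomial with mean in $[1.11m,1.17m]$. Chebyshev's inequality gives $\Pr[\mathcal E]\ge0.007$.

We work on $\mathcal E$ and consider steps before which no phantom or leave action has been played. On the events used below, we show that neither is chosen at such a step. By induction, this covers the whole run. At these steps Lemma 2 applies with $e=g$.

Until the transition from $\mathsf F$ is recorded, the phantom action scores $1+\theta_h+\beta\sqrt{4+\sigma_0^2}$. Since $N<2m$, some numbered action at $\mathsf X$ is unrecorded. It scores $1+\theta_h+\beta\sqrt{9+\sigma_0^2}$ and has a lower index, so the phantom action is not chosen.

The learner therefore makes $N$ excursions $\mathsf G\to\mathsf L\to\mathsf G$ or $\mathsf G\to\mathsf L\to\mathsf X\to\mathsf G$. It reaches $\mathsf F$ at a time $t_{\mathsf F}\le2+\tau+2N\le0.3T-2$. If it enters a trap within two more steps and never leaves, then
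$$\mathcal R(T)\ge0.7\Delta T-(N+1)/2\ge\Delta T/2. \tag{6}$$

Let $n$ be the number of recorded transitions $\mathsf G\to\mathsf G$, and let $\zeta_h=v_{h-1}(\mathsf G)-\theta_h$. By Lemma 2, $\theta_h$ is a weighted average of numbers in $[0,w]$. It puts weight $n$ on $v_{h-1}(\mathsf G)$, weight $\rho$ on $0$, and weight at most $\rho$ on the value of the occupied trap $\mathsf B_i$, if there is one. The remaining weights sum to at most $3N+3\le4m$. Using (C1), we obtain
$$\theta_h\le\max\{v_{h-1}(\mathsf G),v_{h-1}(\mathsf B_i)\}+\frac{\Delta T}{8n},\qquad\text{and}\qquad|\zeta_h|\le\frac{\Delta T}{8n}\ \text{ if }\rho\le1. \tag{7}$$

Also $\sigma_0^2\le\min\{1,\rho/n\}$. From step $t_{\mathsf F}$ on, (5) therefore gives
$$n\ge\tau-N-1-w\ge T/8,\qquad\beta\sigma_0\le\Delta. \tag{8}$$

**Lemma 3.** While the learner is at $\mathsf B_i$, for all $1\le h\le w$,
$$Q_h(\mathsf B_i,\text{leave})-Q_h(\mathsf B_i,\text{stay})\le-\tfrac14+3\Delta+8\Delta\theta_h+\hat f_h(u_i)+\beta\sigma(u_i). \tag{9}$$

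*Proof.* Let $\eta_h=\min\{\theta_h,v_{h-1}(\mathsf B_i)\}\ge0$. The prediction for stay is a convex combination of these two numbers, so $Q_h(\mathsf B_i,\text{stay})\ge\frac12-\Delta+\eta_h$.

We show by induction that $v_h(\mathsf G)\le(1+8\Delta)v_h(\mathsf B_i)$. This is trivial for $h=0$. If it holds for $h-1$, then (7) and (8) give
$$\theta_h\le(1+8\Delta)\eta_h+\Delta. \tag{10}$$
It follows that
$$Q_h(\mathsf G)\le\tfrac12+2\Delta+(1+8\Delta)\eta_h\le(1+8\Delta)Q_h(\mathsf B_i,\text{stay}).$$
The inequality between the two scores survives projection of each onto $[0,w]$, which completes the induction.

Finally, $Q_h(\mathsf B_i,\text{leave})\le\frac14+\theta_h+\Delta+\hat f_h(u_i)+\beta\sigma(u_i)$. Subtract the lower bound for stay, and use (10) and $\eta_h\le\theta_h$. ∎

### 6.4 Conditions (C3) and (C4)

**Suppose (C3) fails.** With probability $1/8$, the state after $\mathsf F$ is $\mathsf B_1$. Here $u_1=0$ and $8\Delta\theta_h\le8\Delta w\le1/5$, so the right side of (9) is negative.

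**Suppose (C4) fails.** With probability $1/8$, the state after $\mathsf F$ is $\mathsf B_2$. The vector $e_*$ is orthogonal to all recorded features, so $\hat f_h(u_2)=-8\Delta\theta_h$. Moreover,
$$\beta\sigma(u_2)\le8\Delta(\beta/\sqrt m+\Delta)\le1/5+8\Delta^2.$$
The right side of (9) is again negative.

In both cases (6) holds with overall probability at least $\frac13\cdot0.007\cdot\frac18>1/4000$.

### 6.5 Condition (C5)

Suppose that (C1)–(C4) hold and (C5) fails. Then
$$\beta\ge1,\qquad\sqrt\rho\le1/500,\qquad1/w\le40\Delta.$$
Write $D_h=v_h(\mathsf X)-v_h(\mathsf G)$.

**Lemma 4.** If $n\ge\sqrt\Delta\,T$, then $|\zeta_h|\le\sqrt\Delta$ and $v_h(\mathsf G)\le0.55h$ for $1\le h\le w$. If, in addition, the transition from $\mathsf F$ is unrecorded, then $0<D_h\le4\beta$.

*Proof.* By (7) and (5), both $|\zeta_h|$ and $\beta\sigma_0$ are at most $\sqrt\Delta$. Thus $Q_h(\mathsf G)\le v_{h-1}(\mathsf G)+0.55$, and induction gives $Q_h(\mathsf G)=v_h(\mathsf G)\le0.55h<w$.

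An unrecorded numbered action at $\mathsf X$ scores strictly more than $Q_h(\mathsf G)$, so $D_h>0$. While $\mathsf F$ is unrecorded, every action at $\mathsf X$ has prediction at most $\theta_h+|\zeta_h|$ and uncertainty at most $\sqrt{10}$. Hence $D_h\le\frac12+\sqrt\Delta+\sqrt{10}\,\beta\le4\beta$. ∎

Let $\xi_{j,l}$ be independent fair bits, and let the $l$-th play of action $j$ at $\mathsf L$ lead to $\mathsf X$ exactly when $\xi_{j,l}=1$. The *record* of $j$ is its list of recorded bits, with length $n_j$ and mean $\bar\xi_j$. We set $\bar\xi_j=0$ if $n_j=0$.

Call a visit to $\mathsf L$ at a time $t<t_{\mathsf F}$ *regular* if $t\ge2\sqrt\Delta\,T$, it is the first visit to $\mathsf L$ in its window, and it is not the last step of that window. The other visits before $t_{\mathsf F}$ are *irregular*.

**Lemma 5.** At a regular visit, the learner chooses an unplayed action if there is one. Otherwise it chooses the lowest-indexed action with record $(1)$, if there is one.

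*Proof.* All earlier plays at $\mathsf L$ are recorded, $h\ge2$, and $n\ge2\sqrt\Delta\,T-w-4m\ge\sqrt\Delta\,T$. Action $j$ scores
$$\tfrac14+\theta_h+\kappa_j(\bar\xi_jD_{h-1}+\zeta_h)+\beta\sigma_j,\qquad\sigma_j^2=\frac{\rho}{n_j+\rho/36}+(1-\kappa_j)^2\sigma_0^2 .$$
By Lemma 4, $D_{h-1}>0$ and $|\bar\xi_jD_{h-1}+\zeta_h|\le5\beta$.

If $n_j=0$, then $\kappa_j=0$ and $\sigma_j\ge6$. If $n_j\ge1$, then $1-\kappa_j\le\rho$. It follows that $\sigma_j/\sqrt\rho\in[0.99,1.01]$ when $n_j=1$, and $\sigma_j/\sqrt\rho\le0.71$ when $n_j\ge2$. Unplayed actions therefore beat played ones.

For a played action, replacing $\kappa_j$ by $1$ in the prediction changes the score by at most $5\beta\rho\le0.01\beta\sqrt\rho$. So the record $(1)$ beats every longer record. It also beats $(0)$, because $D_{h-1}>0$. Actions with record $(1)$ tie exactly. ∎

Let $\mathcal E'$ be the part of $\mathcal E$ on which the following also hold:

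1. There are at most $0.001m$ irregular visits.
2. The step $t_{\mathsf F}$ is not the last of its window.
3. On each half of $\{1,\dots,m\}$, the sum of the bits $\xi_{j,1}$ is within $0.001m$ of $m/4$.
4. At least $0.02m$ indices $j\le0.09m$ have $(\xi_{j,1},\xi_{j,2})=(1,0)$.

We bound the failure probabilities without conditioning on $\mathcal E$. Given any history, the next state is $\mathsf L$ with probability at most $4m/T$, and $\mathsf F$ with probability at most $1/T$. The expected number of irregular visits up to time $T$ is thus at most
$$4m\big(2\sqrt\Delta+4mw/T+1/w\big)=O(m\sqrt\Delta).$$
By Markov's inequality, item 1 removes probability $O(\sqrt\Delta)$. Item 2 removes at most $1/w\le40\Delta$. By Chebyshev's inequality, items 3 and 4 remove $O(1/m)$. Hence $\Pr[\mathcal E']\ge0.006$.

**Lemma 6.** On $\mathcal E'$, once all $N$ plays at $\mathsf L$ are recorded, every $n_j\ge1$ and
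$$\sum_{j=1}^m\chi_j\kappa_j\bar\xi_j\le-m/200 .$$

*Proof.* Call an action *clean* if it is never played at an irregular visit. All but at most $0.001m$ actions are clean.

There are at least $1.099m$ regular visits. By Lemma 5, every action gets played, and at least $0.099m$ regular visits come after the last new action is tried. Call these visits *replays*. At most $N-m\le0.2m$ visits of any kind come after that moment.

Just after that moment, each clean action has been played once. By item 3, at least $0.248m$ clean actions in the first half then have record $(1)$, so one of them remains available at every replay. Each replay therefore chooses the lowest-indexed action with record $(1)$, and this action lies in the first half. Replays choose distinct actions, so some replayed index is at least $0.099m$.

Consequently, a clean action is either played once, or lies in the first half, has $\xi_{j,1}=1$ and is played twice. Moreover, every clean $j\le0.09m$ with $\xi_{j,1}=1$ is played twice.

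Thus $\chi_j\bar\xi_j\le\chi_j\xi_{j,1}$ for all clean $j$, with a deficit of $1/2$ for at least $0.019m$ of them by item 4. Each other action contributes an excess of at most $1$. By item 3,
$$\sum_j\chi_j\bar\xi_j\le0.002m-0.0095m+0.001m=-0.0065m.$$
Inserting the factors $\kappa_j$ changes the sum by at most $\rho m$. ∎

Now suppose that $\mathcal E'$ holds and that the state after $\mathsf F$ is $\mathsf Y$. This has overall probability at least $\frac13\cdot0.006\cdot\frac18=1/4000$. By item 2, the transition from $\mathsf F$ is still unrecorded at $\mathsf Y$. The comparison made at $\mathsf X$ in Section 6.3 shows that the learner plays exit and reaches $\mathsf B_3$. It remains to show that it stays there.

**The window containing $t_{\mathsf F}$.** The stay action is unrecorded, so it scores at least $\frac12-\Delta+\theta_h+\beta$. By Lemma 2,
$$\hat f_h(u_3)=\frac{2000\Delta}m\sum_j\chi_j\kappa_j(\bar\xi_jD_{h-1}+\zeta_h). \tag{11}$$
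Lemma 4 bounds this by $10000\Delta\beta$. Also $\sigma(u_3)\le\|u_3\|\le12000\Delta$. Hence leave scores at most $\frac14+\theta_h+\Delta+22000\Delta\beta$, which is less than the score of stay.

**Later windows.** By (7), (8) and Lemma 4, we have $|\zeta_h|\le\Delta$ and $\theta_h\le0.55(h-1)+\Delta$. Since $\theta_1=0$, it follows that $\theta_h\le h-1$ for every $h$.

The transition $\mathsf F\to\mathsf Y$ is now recorded, so the phantom action has prediction
$$\theta_h+\frac2{1+\rho}\big(v_{h-1}(\mathsf Y)-\theta_h\big).$$
If $v_{h-1}(\mathsf Y)\ge h-1$, this is at least $h-1$. The phantom action has reward $1$ and is available at both $\mathsf X$ and $\mathsf Y$. By induction, $v_h(\mathsf X)\ge h$ and $v_h(\mathsf Y)\ge h$ for all $h\le w$. In particular, $D_{h-1}\ge0.45(h-1)$.

Lemma 6 and (11) give $\hat f_h(u_3)\le-4.5\Delta(h-1)+2000\Delta^2$. Therefore
$$8\Delta\theta_h+\hat f_h(u_3)\le2008\Delta^2 .$$
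Since every $n_j\ge1$, Lemma 2 gives $\sigma(u_3)\le2000\Delta(\sqrt{\rho/m}+\sigma_0)$. As (C5) fails,
$$\beta\sigma(u_3)\le0.1+2000\Delta^2.$$
The right side of (9) is thus at most $-0.15+3\Delta+4008\Delta^2<0$ for every $h$. The learner never leaves, and (6) completes the proof. ∎

## 7 Proofs of Theorems 2 and 3

Lemma 1 gives admissibility, and by scale invariance we may analyze the unscaled kernel. In each case we choose $\Delta$ so that (C3)–(C5) contradict (C2). Theorem 1 then gives regret $\Delta T/200$ with probability at least $1/4000$.

### 7.1 Proof of Theorem 2

Let $m$ be the largest even integer with $5m+10\le d$. Take $M=m$, all $\ell_j=4$, and
$$\Delta=c_1\sqrt m\,T^{-1/4},\qquad c_1=\min\{\Delta_0,1/300\}.$$
Since $T\ge m^2$, we have $\Delta\le c_1$ and $\Delta T\ge c_1m^2$. So (3) holds when $d_0$ is large. Under (C4) and (C5),
$$\beta\omega=\min\Big\{4\beta,\ \beta\sqrt{\frac{\rho m}T}\Big\}\ge\min\Big\{4,\ \frac{\Delta}{20000c_1^2}\Big\}\ge4\Delta,$$
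which contradicts (C2). ∎

### 7.2 Proof of Theorem 3

Fix an even constant $m\ge m_0$. Take $M=T$ and $\ell_j^2=16\min\{1,(128/j)^{p-1}\}$, so that $|\mathcal A|=T+1$ for large $T$. Below, $C$ depends only on $p$, and $\gtrsim$ hides constants depending only on $p$ and $c_*$.

**The kernel.** The nonzero eigenvalues are those of $\frac{6m}{|\mathcal Z|}\sum_z\phi(z)\phi(z)^\top$. For $1\le J<T$, the span of $\{e_{\mathsf E,j}:j>J\}$ has codimension $4m+10+J$. On unit vectors in this span, the quadratic form is at most $6m\ell_J^2/T\le CJ^{-p}$. The Courant–Fischer theorem and the bounded diagonal give $p$-polynomial eigendecay.

The same splitting of coordinates writes the kernel as a bounded kernel of rank $O(J)$ plus a kernel with diagonal at most $CJ^{1-p}$. For positive semidefinite $A$ and $B$, we have $\log\det(I+A+B)\le\log\det(I+A)+\operatorname{tr}B$. Hence, for every $J\ge1$,
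$$\gamma(t;\rho)\le CJ\log(1+Ct/\rho)+CJ^{1-p}t/\rho .$$
The choice $J=\lceil(t/\rho)^{1/p}\rceil$ gives the stated bound on $\gamma$.

**Part (a).** Conditions (C4) and (C5) give $\beta\gtrsim1/\Delta$ and $\beta\sqrt\rho\gtrsim1/\Delta$. With $J=\lceil T^{1/p}\rceil$,
$$\beta\omega\gtrsim\Delta^{-1}\min\{\ell_J,\sqrt{J/T}\}\gtrsim\Delta^{-1}T^{-\frac{p-1}{2p}}.$$
This contradicts (C2) when $\Delta$ is a small enough constant multiple of $T^{-\frac{p-1}{4p}}$. Such a choice satisfies (3) for large $T$.

**Part (b).** Passing to the unscaled kernel increases $\beta$ and preserves both $\beta\sqrt\rho$ and $\gamma(T;\rho)$. The assumed inequality on $\beta$ therefore persists.

Let $J=\lceil T^{1/(p+1)}\rceil$. We claim that $\rho+\gamma(T;\rho)\gtrsim J$. This is clear if $\rho\ge J$. Otherwise, take each of the first $J$ actions at $\mathsf E$ exactly $\lfloor T/J\rfloor$ times. Their kernel matrix dominates that of the orthogonal components $\ell_je_{\mathsf E,j}$, so
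$$\gamma(T;\rho)\ge\frac J2\log\Big(1+\frac{\lfloor T/J\rfloor\,\ell_J^2}{J}\Big)\gtrsim J.$$

The assumption on $\beta$ and (C3) now give $\beta\gtrsim1/\Delta$ and $\beta\sqrt\rho\gtrsim\sqrt J/\Delta$. Hence
$$\beta\omega\gtrsim\Delta^{-1}\min\{\ell_J,J/\sqrt T\}\gtrsim\Delta^{-1}T^{-\frac{p-1}{2p+2}}.$$
This contradicts (C2) when $\Delta$ is a small enough constant multiple of $T^{-\frac{p-1}{4p+4}}$, which again satisfies (3) for large $T$. ∎
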